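\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,textwidth=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{The Lorenz order and finite sample tail bounds\\ for quasi-convex statistical functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample inequality measures are stochastically ordered when the populations are star ordered, but this can fail under the weaker Lorenz order. We show that the Lorenz order still controls the upper tails of all quasi-convex inequality measures, a class that contains the Gini, Theil and Atkinson indices. If the more unequal population has a log-concave density, the tail probabilities are ordered up to the factor $e$, for every sample size and every threshold. This factor cannot be improved, and the Lorenz order is necessary. A finite factor exists more generally when all truncations of that population keep a fixed share of their mass on each side of their mean. This covers the lognormal and the finite-mean Pareto models, although the factor is then not sharp. For arbitrary bounded populations and Lipschitz functionals, the factor 8 suffices after a shift of the threshold. As an application, we obtain consistent tests of Lorenz dominance whose level is guaranteed in finite samples when the dominating population is log-concave.
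\end{abstract}

\textbf{Keywords}: convex order, Gini index, log-concavity, Lorenz dominance, nonparametric test.

\section{Introduction}

A test of a composite hypothesis has a guaranteed level only if the upper tail of its statistic can be bounded over the whole null family. When the hypothesis is stated through a stochastic order, one would like to obtain this bound from a single reference distribution. For inequality, the natural order is the \textit{Lorenz order}, since inequality measures are defined as the functionals that preserve it.

Let $\F_n$ and $\G_n$ be the empirical distributions of random samples from $F$ and $G$. \cite{lao} proved that a functional which preserves a \textit{transform order} gives stochastically ordered statistics. In particular, if $F$ dominates $G$ in the star order, then $P(I(\G_n)>c)\leq P(I(\F_n)>c)$ for every inequality measure $I$; see also \cite{mop} and \cite{akp}. They asked whether the Lorenz order would be enough, and found that it is not, even for the Gini index of three observations. This leaves open whether the Lorenz order says anything about these statistics in finite samples.

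We show that it does. Suppose that $F$ has a log-concave density, and that $I$ is a quasi-convex function of the sample, as are all the families of indices examined by \cite{lao}. If $F$ dominates $G$ in the Lorenz order, then
\begin{equation}\label{intro}
P(I(\G_n)>c)\leq e\,P(I(\F_n)>c)\qquad\text{for all $n$ and all $c$.}
\end{equation}
No shape or smoothness condition is placed on $G$. The constant $e$ is optimal, and the validity of \eqref{intro} for all such $I$ characterizes the Lorenz order.

Inequality \eqref{intro} follows from Theorem~\ref{logconcave} in Section~\ref{sec:2}, which concerns the convex order and arbitrary convex sets. Theorem~\ref{balanced} gives a version for heavy tails, with a constant that does not depend on $n$ but is large. Theorem~\ref{bounded} treats bounded distributions, including discrete ones, at the cost of a shift of the threshold. In Section~\ref{sec:3} we apply these results to inequality measures and show which assumptions are needed. Section~\ref{sec:4} gives finite sample tests of Lorenz dominance, a hypothesis that is usually tested by asymptotic methods \citep{bdb}.

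The closest earlier inequality is due to Kemperman \citep[pp.~797--799]{sw} and was extended by Pinelis; see \citet[Theorem~1.2]{pinelis}. It states that $P(\xi\geq c)\leq eP(\eta\geq c)$ if the real variable $\eta$ dominates $\xi$ in the increasing convex order and has a log-concave survival function. Both assumptions concern the statistics themselves, and neither is available here. An inequality measure is a ratio, so it is not convex, and even a convex function of a log-concave sample need not have a log-concave survival function. The tail comparisons of domination and decoupling theory \citep{kw,dms} typically multiply the threshold by a constant, which is too costly for a statistic that concentrates around a positive value.

Our proofs borrow three ideas. Conditioning and then using a separating hyperplane is a device from decoupling \citep{dms}. Martingale couplings of maximal entropy, whose conditional laws are log-concave, were used in the Gaussian case by \cite{hst}. The first step of Lemma~\ref{split} is a finite form of the description of extreme mean-preserving contractions by \cite{kms} and \cite{absy}. To our knowledge, the tail bounds below are new.

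\section{Main results}\label{sec:2}

All random variables are integrable. We write $Y\leq_{cx}X$ if $\E\phi(Y)\leq\E\phi(X)$ for every convex $\phi$, and we use the same definition for random vectors. If $\bX$ and $\bY$ each have independent coordinates and $Y_i\leq_{cx}X_i$ for every $i$, then $\bY\leq_{cx}\bX$. For the standard properties of this order we refer to \cite{ss}.

We shall compare $P(\bY\notin K)$ with $P(\bX\notin K)$ for closed convex sets $K$. It is always enough to treat a vector $\bY$ with finitely many values. Indeed, let $\bY^{(m)}$ be the conditional expectations of $\bY$ along finite $\sigma$-fields increasing to $\sigma(\bY)$. Then $\bY^{(m)}\leq_{cx}\bY$ and $\bY^{(m)}\to\bY$ almost surely, so
\[
P(\bY\notin K)\leq\liminf_m P(\bY^{(m)}\notin K).
\]
If the coordinates are independent, we approximate each one separately.

The three proofs have a common plan. We write the law of $\bX$ as a mixture of laws whose means are distributed as $\bY$. A mean outside $K$ is separated from $K$ by a hyperplane, and we show that the corresponding component has a fixed amount of mass beyond that hyperplane.

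\subsection{Log-concave distributions}

We use Gr\"unbaum's inequality: under a log-concave density on $\R^d$, every closed half-space that contains the mean has probability at least $1/e$ \citep{grunbaum,lv}.

\begin{theorem}\label{logconcave}
Let $\bX$ have a log-concave density on $\R^d$, and let $\bY\leq_{cx}\bX$. Then, for every closed convex set $K$,
\[
P(\bY\notin K)\leq e\,P(\bX\notin K).
\]
\end{theorem}

\begin{proof}
Let $f$ be the density of $\bX$, and let $\bY$ take the values $y_1,\ldots,y_k$ with positive probabilities $p_1,\ldots,p_k$. For $\omega=(a_j,b_j)_{j\leq k}\in(\R\times\R^d)^k$, put
\[
\ell_j(x)=a_j+\langle b_j,x\rangle,\qquad h(x)=\log\sum_je^{\ell_j(x)},\qquad q_j(x)=e^{\ell_j(x)-h(x)}.
\]
The function $h$ is convex. Hence the functions $q_j$ are log-concave, and they sum to one. Define
\[
\Lambda(\omega)=\E h(\bX)-\sum_jp_j\ell_j(y_j).
\]
Since $\E h(\bX)\geq\E h(\bY)$ and $h\geq\ell_j$, we have $\Lambda\geq0$. By dominated convergence, $\Lambda$ is continuously differentiable, with
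\[
\frac{\partial\Lambda}{\partial a_j}=\E q_j(\bX)-p_j,\qquad \nabla_{b_j}\Lambda=\E[\bX q_j(\bX)]-p_jy_j.
\]
For $\epsilon>0$, let $\omega_\epsilon$ minimize $\Lambda(\omega)+\epsilon|\omega|^2$. Then $\epsilon|\omega_\epsilon|^2\leq\Lambda(0)=\log k$, and so
\[
|\nabla\Lambda(\omega_\epsilon)|=2\epsilon|\omega_\epsilon|\leq2\sqrt{\epsilon\log k}.
\]
Take $\omega=\omega_\epsilon$ and let $\epsilon\to0$. The mass $p_j^\epsilon$ of $q_jf$ tends to $p_j$, and the mean $y_j^\epsilon$ of the log-concave density $q_jf/p_j^\epsilon$ tends to $y_j$.

If $y_j\notin K$, then $y_j^\epsilon\notin K$ for small $\epsilon$, and some closed half-space contains $y_j^\epsilon$ and misses $K$. Gr\"unbaum's inequality gives
\[
P(\bX\notin K)=\sum_j\int_{K^c}q_jf\geq\frac1e\sum_{j:\,y_j\notin K}p_j^\epsilon.
\]
The right-hand side tends to $P(\bY\notin K)/e$.
\end{proof}

\subsection{Distributions with heavier tails}

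Most models for incomes are not log-concave. To cover them, we keep only one consequence of log-concavity.

\begin{definition}
Let $F$ have a continuous and strictly increasing quantile function $Q$, and let $0<\delta\leq1/2$. We say that $F$ is \textit{$\delta$-balanced} if, for every interval $J=(a,b)\subset(0,1)$ of length $|J|$,
\begin{equation}\label{B}
Q(a+\delta|J|)\leq\frac1{|J|}\int_JQ(u)\,du\leq Q(b-\delta|J|).
\end{equation}
\end{definition}

Call the law of $Q(U)$, with $U$ uniform on $J$, a \textit{truncation} of $F$. Condition \eqref{B} says that every truncation has mass at least $\delta$ on each side of its mean. It is preserved by truncation and by non-constant affine maps. Log-concave distributions are $1/e$-balanced, and Proposition~\ref{rv} below gives heavy-tailed examples.

\begin{theorem}\label{balanced}
For every $\delta\in(0,1/2]$ there is a finite constant $C_\delta$ with the following property. Let $\bX$ and $\bY$ each have $n$ independent coordinates, where each $X_i$ is $\delta$-balanced and $Y_i\leq_{cx}X_i$. Then, for every closed convex set $K\subset\R^n$,
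\[
P(\bY\notin K)\leq C_\delta\,P(\bX\notin K).
\]
\end{theorem}

Conversely, suppose that $Q$ is continuous and strictly increasing, and that this bound holds for $n=1$ with one constant $C$ for all truncations of $F$. Taking $Y$ constant and $K$ a half-line shows that $F$ is $1/C$-balanced. Thus the bound holds uniformly over truncations in all dimensions as soon as it does so in dimension one.

The proof needs two lemmas. A \textit{piece} of $F$ is the law of $Q(U)$, where the density of $U$ is proportional to $1_J-\theta1_{J'}$. Here $J'\subset J$ are intervals with a common endpoint, $0\leq\theta\leq1$, and $\theta|J'|\leq|J|/2$. Truncations are the pieces with $\theta=0$.

\begin{lemma}\label{split}
Let $F$ have a continuous and strictly increasing quantile function, and let $G\leq_{cx}F$ have finite support. Then $F$ is a finite mixture $\sum_jp_jF_j$ of its pieces, and $G$ is the mixture, with the same weights, of the point masses at their means.
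\end{lemma}

\begin{proof}
The laws on the support of $G$ that are below $F$ in the convex order form a compact convex set of finite dimension. The conclusion is preserved by finite mixtures, so we may assume that $G$ is an extreme point of this set.

Let $y_1<\cdots<y_k$ be the atoms of $G$, with cumulative probabilities $0=u_0<u_1<\cdots<u_k=1$, and put $D(u)=\int_0^u(G^{-1}-Q)$. The convex order means that $D\geq0$ and $D(1)=0$. Since $D$ is concave between consecutive points $u_j$, it suffices to check the inequality at these points.

Suppose that $D(u_j)>0$ and $D(u_{j+1})>0$. Move $u_j$ by $\epsilon/(y_{j+1}-y_j)$ and $u_{j+1}$ by $-\epsilon/(y_{j+2}-y_{j+1})$. The values of $D$ at the other points $u_i$ do not change, so the convex order survives for small $\epsilon$ of either sign. This contradicts extremality. Hence the zeros of $D$ among the $u_j$ divide $(0,1)$ into intervals $J$ on which $G^{-1}$ takes one or two values and has the same integral as $Q$.

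If there is one value, we use the truncation to $J$. Otherwise, let the values be $y<y'$, with masses $\pi$ and $\pi'$. By reflection, we may assume that $\pi'\leq\pi$. The average of $Q$ is at least $y'$ on the uppermost subinterval of $J$ of length $\pi'$, and it is less than $y'$ on $J$. So it equals $y'$ on some upper subinterval $J'$ with $|J'|\geq\pi'$. Set $\theta=\pi'/|J'|$. The weights $\theta1_{J'}$ and $1_J-\theta1_{J'}$ give pieces with masses $\pi'$ and $\pi$, and with means $y'$ and $y$.
\end{proof}

\begin{lemma}\label{tail}
Let $\xi$ be a piece of a $\delta$-balanced distribution, centered at its mean. Put $p=1+\delta$ and $N(t)=\E\min(\xi^2/t^2,1)$. There is a constant $A$, depending only on $\delta$, such that
\[
\E[|\xi|^p;\,|\xi|>t]\leq A\,t^pN(t)\qquad\text{whenever $t>0$ and $N(t)\leq1/2$.}
\]
\end{lemma}

\begin{proof}
After truncating and translating, we may assume that $J=(0,1)$ and $\xi=Q(U)$. The density $\kappa$ of $U$ is at most 2. Moreover,
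\begin{equation}\label{kappa}
\kappa(1-y)\leq3\kappa(1-y'),\qquad 0<y\leq y'\leq1/4.
\end{equation}
Indeed, an upward jump of $\kappa$ in the last quarter requires $|J'|\geq3/4$, and hence $\theta\leq2/3$.

We first bound $Q$ away from the endpoints. Since $P(|\xi|\leq t)\geq1/2$, we have $|Q|\leq t$ on an interval of length at least $1/4$. Let $h=1/8$ and $h'=\delta h/(1-\delta)$, so that $\delta/8\leq h'\leq\delta/4$. Suppose that $|Q|\leq B$ on $[u-h,u]$, where $u\leq1-\delta/4$. Condition \eqref{B} on $(u-h,u+h')$ gives
\[
\frac{h'}2\big(Q(u+h'/2)-Q(u)\big)\leq\int_u^{u+h'}(Q-Q(u))\leq\int_{u-h}^u(Q(u)-Q)\leq2Bh.
\]
Thus $|Q|\leq(1+4/\delta)B$ on $[u-h,u+h'/2]$. We repeat this step at most $\lceil16/\delta\rceil$ times, and argue symmetrically on the left. We obtain
\[
|Q|\leq Mt\quad\text{on }[\delta/4,\,1-\delta/4],
\]
where $M\geq1$ depends only on $\delta$.

Next we bound the growth of $Q$ near 1. The function $g(x)=Q(1-x)+Mt$ is positive and decreasing on $(0,1/2]$. For $x\leq\delta/2$, condition \eqref{B} on $(1-x/\delta,1)$ gives
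\[
\int_0^xg\leq\int_0^{x/\delta}g\leq\frac x\delta\,g(x).
\]
Hence $x^{-\delta}\int_0^xg$ is non-decreasing on $(0,\delta/2]$, and
\begin{equation}\label{growth}
g(y)\leq\frac1y\int_0^yg\leq\frac1\delta\Big(\frac xy\Big)^{1-\delta}g(x),\qquad0<y\leq x\leq\delta/2.
\end{equation}

Let $M'=2(M+1)/\delta$. Clearly $\E[|\xi|^p;\,t<|\xi|\leq M't]\leq(M't)^pN(t)$. If $Q$ exceeds $M't$ somewhere, define $x<\delta/4$ by $Q(1-x)=M't$. By \eqref{growth}, $g(2x)\geq\delta g(x)/2\geq(M+1)t$, so $Q(1-2x)\geq t$. Therefore $N(t)\geq\int_x^{2x}\kappa(1-y)\,dy$, and \eqref{kappa} gives $\kappa(1-y)\leq3N(t)/x$ for $y\leq x$. Using \eqref{growth} again, with $p(1-\delta)=1-\delta^2$, we get
\[
\E[\xi^p;\,\xi>M't]\leq\frac{3N(t)}x\int_0^xg^p\leq3\delta^{-p-2}(M+M')^p\,t^pN(t).
\]
The left tail is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{balanced}]
Let each $Y_i$ have finite support, and apply Lemma~\ref{split} to each coordinate. The law of $\bX$ becomes a mixture of products of pieces, and the mean vector of the selected product is distributed as $\bY$. Fix a product whose mean $y$ is not in $K$, and choose $v\neq0$ with $\langle v,x-y\rangle<0$ for all $x\in K$. Under this product, the variables $\xi_i=v_i(X_i-y_i)$ are independent centered pieces, after discarding those with $v_i=0$. It remains to bound $P(S>0)$ from below, where $S=\sum\xi_i$.

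By continuity, we can choose $t$ such that $W=\sum\min(\xi_i^2/t^2,1)$ has mean $1/2$. Then $\E W^2\leq\E W+(\E W)^2=3/4$. H\"older's inequality gives $\E\sqrt W\geq(\E W)^{3/2}/(\E W^2)^{1/2}\geq6^{-1/2}$. By the Marcinkiewicz--Zygmund inequality, with an absolute constant $c_0>0$,
\begin{equation}\label{lower}
\E|S|\geq c_0\,\E\Big(\sum\xi_i^2\Big)^{1/2}\geq c_0t\,\E\sqrt W\geq c_0t/\sqrt6.
\end{equation}

For an upper bound, write $\xi_i'=\xi_i1_{\{|\xi_i|\leq t\}}$ and $\xi_i''=\xi_i-\xi_i'$. The variance of $\sum\xi_i'$ is at most $t^2/2$. Independent centered variables satisfy $\E|\sum\eta_i|^p\leq2\sum\E|\eta_i|^p$ for $1\leq p\leq2$ \citep{vbe}. Lemma~\ref{tail} applies to every $\xi_i$ at our value of $t$, so, with $p=1+\delta$,
\[
\E\Big|\sum(\xi_i''-\E\xi_i'')\Big|^p\leq2^{p+1}\sum\E|\xi_i''|^p\leq2^pAt^p.
\]
Since $\E S=0$, it follows that $\|S\|_p\leq(1+2A^{1/p})t$. Finally,
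\begin{equation}\label{holder}
\tfrac12\E|S|=\E S_+\leq\|S\|_p\,P(S>0)^{1-1/p}.
\end{equation}
Together with \eqref{lower}, this gives $P(S>0)\geq1/C_\delta$, with $C_\delta$ depending only on $\delta$.
\end{proof}

\subsection{Bounded distributions}

For discrete $F$ there may be no constant that works for all $n$ (Subsection~\ref{sec:remarks}). A small change of threshold restores the bound. We use the inequality of \cite{feige}, with the constant of \cite{hzz}: if $W_1,\ldots,W_n$ are independent and non-negative with mean 1, then $P(\sum W_i<n+1)\geq1/8$. Recall that a function is \textit{quasi-convex} if its sublevel sets are convex.

\begin{theorem}\label{bounded}
Let $\bX$ and $\bY$ each have $n$ independent coordinates in $[a,b]$, with $Y_i\leq_{cx}X_i$. Let $T$ be quasi-convex on $[a,b]^n$, with $|T(x)-T(y)|\leq L\sum|x_i-y_i|$. Then, for every $c$,
\[
P(T(\bY)>c)\leq8\,P\big(T(\bX)>c-L(b-a)\big).
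\]
\end{theorem}

\begin{proof}
Put $w=b-a>0$ and $K=\{T\leq c-Lw\}$. We may assume that $K$ is not empty. By \cite{strassen}, we may take independent pairs $(X_i,Y_i)$ with $\E(X_i\mid Y_i)=Y_i$. If $T(y)>c$, the $\ell_1$-distance from $y$ to the compact convex set $K$ exceeds $w$. So there is $v$ with $\max|v_i|=1$ and $\langle v,x-y\rangle<-w$ on $K$. Given $\bY=y$, apply Feige's inequality to $W_i=1-v_i(X_i-y_i)/w$. With conditional probability at least $1/8$ we have $\langle v,\bX-y\rangle>-w$, and hence $\bX\notin K$.
\end{proof}

\section{Upper tails of inequality measures}\label{sec:3}

From now on, $X$ and $Y$ are positive, with distributions $F$ and $G$ and means $\mu_F$ and $\mu_G$. The Lorenz curve is $L_F(u)=\int_0^uF^{-1}/\mu_F$, and $F\geq_LG$ means that $L_F\leq L_G$. This is equivalent to $Y/\mu_G\leq_{cx}X/\mu_F$. An \textit{inequality measure} is a functional that preserves $\geq_L$; in particular, it is scale invariant.

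We call an inequality measure \textit{quasi-convex} if, for every $n$, its value at the empirical distribution of $x\in(0,\infty)^n$ is a lower semicontinuous quasi-convex function of $x$.

\begin{corollary}\label{lorenz}
Let $C=e$ if $F$ has a log-concave density, and let $C=C_\delta$ if $F$ is only $\delta$-balanced. For every $G$, the following are equivalent:
\begin{enumerate}
\item $F\geq_LG$;
\item $P(I(\G_n)>c)\leq C\,P(I(\F_n)>c)$ for every $n$, every $c$ and every quasi-convex inequality measure $I$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume 1, and rescale so that the means are equal. Apply Theorem~\ref{logconcave} or Theorem~\ref{balanced} to the closure of $\{x:I(x)\leq c\}$. By lower semicontinuity, taking the closure adds no point of $(0,\infty)^n$.

Conversely, suppose that $L_G(u)<L_F(u)$ for some $u$. The measure $I(H)=u-L_H(u)$ is quasi-convex, as we check below. Choose $c$ strictly between $I(F)$ and $I(G)$. Empirical Lorenz curves are uniformly consistent whenever the mean is finite \citep{goldie}. So the left-hand side in 2 tends to 1, while the right-hand side tends to 0.
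\end{proof}

\subsection{Quasi-convex measures}

Let $s=x/\sum x_i$ be the vector of shares. The samples whose shares lie in a given convex set form a convex cone. Hence every continuous convex function of $s$ is quasi-convex in $x$, and so is any continuous increasing transformation of it. This covers the following families.
\begin{enumerate}
\item The measures $n^{-1}\sum\phi(ns_i)$ with $\phi$ convex. Up to increasing transformations, these include the generalized entropy, Theil and Atkinson indices, the coefficient of variation and the Greenwood statistic.
\item The measures $\sum w_is_{(i)}$ with $w_1\leq\cdots\leq w_n$, which are maxima of linear functions over permutations. These include the Gini index, the generalized Gini indices, the top shares and, up to a constant, the negative of each Lorenz ordinate.
\item The one-sided distance $\sup_u(L_0(u)-L_{\G_n}(u))$ from any fixed Lorenz curve $L_0$.
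\end{enumerate}

Intersections of convex sets are convex. The factor in Corollary~\ref{lorenz} is therefore paid only once for the event that at least one of several such measures exceeds its threshold, at any of several stages of sampling.

On $[a,b]^n$ with $a>0$, the Gini index $\Gamma=\sum_{i,j}|x_i-x_j|/(2n\sum x_i)$ satisfies the Lipschitz condition of Theorem~\ref{bounded} with $L=2/(na)$. So, for every $F$ supported in $[a,b]$ and every $G\leq_LF$,
\[
P(\Gamma(\G_n)>c)\leq8\,P\Big(\Gamma(\F_n)>c-\frac{2(b-a)}{an}\Big).
\]

\subsection{Heavy-tailed models}

For the usual parametric families, the existence of a constant is decided by the upper tail index.

\begin{proposition}\label{rv}
Let the quantile function $Q$ of $F$ have a positive continuous derivative. Suppose that $Q'(u)$ and $Q'(1-u)$ are regularly varying as $u\downarrow0$, with indices $-1-\gamma_0$ and $-1-\gamma_1$. If $\gamma_1<1$, then $F$ is $\delta$-balanced for some $\delta>0$. Otherwise, no finite $C$ makes statement 2 of Corollary~\ref{lorenz} true for all $G\leq_LF$.
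\end{proposition}

\begin{proof}
Since $Q$ is positive and integrable, $\gamma_0\leq0$ and $\gamma_1\leq1$. Below, $A$ denotes constants that depend only on $F$. For Potter's bounds and Karamata's theorem, see \cite{bgt}.

Let $\gamma_1<1$, and fix $\gamma$ with $\max(\gamma_1,0)<\gamma<1$. Potter's bounds give, for $u<u'$,
\[
\frac1A\Big(\frac u{u'}\Big)^{1+\gamma}\Big(\frac{1-u'}{1-u}\Big)^A\leq\frac{Q'(u')}{Q'(u)}\leq A\Big(\frac{u'}u\Big)^A\Big(\frac{1-u}{1-u'}\Big)^{1+\gamma}.
\]
Let $J$ have midpoint $u_0$, and let $u\in J$ be at distance $x|J|/2$ from the nearer endpoint. If $u\geq u_0$, then $u/u_0\leq2$ and $(1-u_0)/(1-u)\leq1/x$. The other case is symmetric. Hence
\[
x^A/A\leq Q'(u)/Q'(u_0)\leq Ax^{-1-\gamma}.
\]
Put $\sigma=|J|Q'(u_0)$. Then $|Q(u)-Q(u_0)|\leq A\sigma x^{-\gamma}$, and $Q$ increases by at least $\sigma/A$ across the middle half of $J$. For a fixed $p\in(1,1/\gamma)$, the centered truncation $\xi$ therefore satisfies $\|\xi\|_p\leq A\sigma$ and $\E|\xi|\geq\sigma/A$. Inequality \eqref{holder}, applied to $\pm\xi$, proves \eqref{B}.

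Now let $\gamma_1=1$, so that $\bar F=1-F$ is regularly varying with index $-1$. Since $Q(u)\geq u^A/A$, we can fix $n$ so large that $R=X_2+\cdots+X_n$ has $\E R^{-2}<\infty$. Rescale so that $P(R<1)>0$. Let $I$ be the ratio of the largest observation to the sum of the others, an increasing function of the top share. For $b>1$, obtain $G\leq_LF$ by replacing the values above $b$ with their mean $y=\E(X\mid X>b)$. Then $P(I(\G_n)>y)\geq\bar F(b)P(R<1)$. On the other hand, Potter's bounds give, for large $b$,
\[
P(I(\F_n)>y)\leq n\,\E\bar F(yR)\leq A\bar F(y)\,\E\max(1,R^{-2}).
\]
By Karamata's theorem, $y/b\to\infty$ as $b\to\infty$. Hence $\bar F(b)/\bar F(y)\to\infty$.
\end{proof}

The lognormal, gamma and Weibull distributions have $\gamma_1=0$. The Pareto, Singh--Maddala and Dagum distributions have $\gamma_1<1$ exactly when their mean is finite. Corollary~\ref{lorenz} thus applies to all of these, even when the variance is infinite. The constant $C_\delta$ given by our proof is too large for numerical use, and we do not know its optimal value.

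\subsection{Some remarks on sharpness}\label{sec:remarks}

\paragraph{The constant $e$ is optimal.} Let $F$ be the unit exponential distribution and let $I=\max x_i/\bar x$. Fix $\lambda>0$ and $\epsilon\in(0,1)$, and put $b=\log(n/\lambda)$. Obtain $G\leq_LF$ by replacing the values above $b$ with their mean $b+1$. Under both laws, the sample mean is $1+O_P(n^{-1/2})$ and the maximum is $O_P(\log n)$. So, with $c=b+1-\epsilon$, as $n\to\infty$,
\[
P(I(\G_n)>c)\to1-e^{-\lambda},\qquad P(I(\F_n)>c)\to1-\exp(-\lambda e^{\epsilon-1}).
\]
The ratio of these limits tends to $e$ as $\lambda,\epsilon\to0$.

\paragraph{Quasi-convexity cannot be dropped.} Let $F$ be uniform on $(0,1)$ and fix $n\geq2$. Cut $(0,1)$ at $\epsilon,\epsilon^2,\ldots,\epsilon^{n-1}$, and obtain $G\leq_LF$ by replacing each interval with its midpoint. As $\epsilon\to0$, the atoms are $y_j\sim\epsilon^j/2$, with masses asymptotic to $\epsilon^j$, for $0\leq j<n$. Let $I(H)=1$ if $H$ Lorenz dominates the empirical distribution of $(y_0,\ldots,y_{n-1})$, and let $I(H)=0$ otherwise. This is an inequality measure, and
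\[
P(I(\G_n)=1)\geq(1-o(1))\,n!\prod_j\epsilon^j.
\]
A sample $x_0\geq\cdots\geq x_{n-1}$ with $I=1$ must satisfy $x_j\leq(1+o(1))\epsilon^jx_0$ for $j\geq1$. Hence
\[
P(I(\F_n)=1)\leq(1+o(1))\,n!\prod_j\epsilon^j\int_0^1x_0^{n-1}\,dx_0.
\]
The ratio is at least $n-o(1)$, so no constant works for all $n$.

\paragraph{There is no analogue for lower tails.} Let $f(x)=e^{-x}$ and $g=f-\epsilon D''$, where $D\geq0$ is smooth, has compact support in $(0,\infty)$, and satisfies $D''(1)>0$. For small $\epsilon$, $g$ is the density of some $G\leq_LF$, and $\max xg(x)<\max xf(x)$. The measure $I=\max x_i/\min x_i$ is quasi-convex, and
\[
\lim_{\eta\downarrow0}\frac{P(I(\F_n)\leq1+\eta)}{P(I(\G_n)\leq1+\eta)}=\frac{\int(xf(x))^n\,dx/x}{\int(xg(x))^n\,dx/x}.
\]
This tends to infinity with $n$.

\paragraph{The shift in Theorem~\ref{bounded} cannot be dropped.} Let $F$ be uniform on $\{1,2\}$, let $I=\max x_i/\sum x_i$, and let $c=2/(n+2)$, with $n\geq2$. Then $P(I(\F_n)>c)=n2^{-n}$. Obtain $G\leq_LF$ by merging mass $1/4$ from the point 2 and mass $\epsilon$ from the point 1 into one atom at their mean. A sample with one value 2, one merged value and $n-2$ ones has $I>c$. Its probability tends to $n(n-1)2^{-n}/4$ as $\epsilon\to0$, so the ratio of the tails is again unbounded in $n$.

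\section{Application to tests of Lorenz dominance}\label{sec:4}

Consider $\mathcal H_0:G\leq_LF$ against $\mathcal H_1:G\not\leq_LF$, where $F$ has a log-concave density and $G$ is arbitrary.

\subsection{Testing against a known distribution}

Let $F$ be known up to scale, and put $\Delta(H)=\sup_u(L_F(u)-L_H(u))$. Let $c_{\alpha,n}$ be the quantile of order $1-\alpha/e$ of $\Delta(\F_n)$. It depends only on $F$, so it can be computed by simulation.

\begin{proposition}\label{onesample}
The test that rejects when $\Delta(\G_n)>c_{\alpha,n}$ has size at most $\alpha$ for every $n$. Its power tends to 1 under every $G$ in $\mathcal H_1$.
\end{proposition}

\begin{proof}
The size bound is Corollary~\ref{lorenz}. By the uniform consistency of empirical Lorenz curves, $c_{\alpha,n}\to0$, while $\Delta(\G_n)\to\Delta(G)>0$ under $\mathcal H_1$.
\end{proof}

When $F$ is exponential, $\mathcal H_0$ is the class of life distributions that are harmonic new better than used in expectation, or HNBUE \citep{klefsjo}. It contains the class with increasing hazard rate average, which is the one reached by the star order, and also the new better than used class. For exponential samples, $n\Gamma(\F_n)/(n-1)$ is distributed as the mean $\bar U_{n-1}$ of $n-1$ independent uniform variables \citep{gg}. Hence, for every HNBUE distribution $G$ and every $n\geq2$,
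\[
P\Big(\frac n{n-1}\Gamma(\G_n)>c\Big)\leq e\,P(\bar U_{n-1}>c).
\]
At the 5\% level, the factor $e$ raises the standardized critical value from about 1.64 to about 2.09 in large samples.

\subsection{Testing with two samples}

Since the constant $e$ does not depend on $F$, the reference distribution may also be unknown. Take one sample of size $n$ from $G$ and $B+1$ samples of size $n$ from $F$, all independent. Denote the empirical distributions of the latter by $\F_n^{(0)},\ldots,\F_n^{(B)}$, and put $\hat\Delta(H)=\sup_u(L_{\F_n^{(0)}}(u)-L_H(u))$.

\begin{proposition}
Reject $\mathcal H_0$ when $\hat\Delta(\G_n)>\max_{1\leq j\leq B}\hat\Delta(\F_n^{(j)})$. If $F$ has a log-concave density, this test has size at most $e/(B+1)$ for every $n$. For fixed $B$, its power tends to 1 under every alternative as $n\to\infty$.
\end{proposition}

\begin{proof}
Given the samples from $F$, the functional $\hat\Delta$ is a fixed quasi-convex inequality measure, and the threshold is a constant. By Corollary~\ref{lorenz}, the rejection probability under $\mathcal H_0$ is at most $e$ times the one obtained by replacing $\G_n$ with a new sample from $F$. By exchangeability, the latter is at most $1/(B+1)$. Under $\mathcal H_1$, the threshold tends to 0 and $\hat\Delta(\G_n)\to\Delta(G)>0$ in probability.
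\end{proof}

For example, $B=54$ gives a test of level 5\%, with no knowledge of $F$ beyond log-concavity.

\end{document}
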